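# Checking the inward pointing condition face by face: normality and nondegeneracy at corners

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimal control problems with $k$ Lipschitz state constraints and bounded dynamics that are measurable in time and Lipschitz in the state. When the minimizer points outward through one face, we ask only for a correction of its velocity attached to that face. This correction may push outward through the other faces, at rates bounded by a matrix $A$. We determine the matrices for which this guarantees a nondegenerate maximum principle, and those for which it guarantees that nondegenerate multipliers are normal when the end point constraint is inactive. The two classes coincide: they consist of the matrices having no *spiral*. For two faces the condition is semimonotonicity. For three faces one further quadratic test is needed. For five or more faces the class is not semialgebraic, nor even subanalytic.

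**Keywords:** optimal control, state constraints, maximum principle, constraint qualifications, normality, degeneracy, semimonotone matrices.

## 1. Introduction

The maximum principle for state constrained problems can lose its content in two ways. It is *abnormal* if the multiplier of the cost vanishes. It is *degenerate* if, moreover, the multipliers reduce to an atom at the initial time that cancels the adjoint arc. Both phenomena are usually excluded by an inward pointing condition, see e.g. [1, 4, 8, 15].

Fontes and Frankowska [9] showed that this condition is needed only at the times when the minimizer has an outward pointing velocity. Their result was adapted to impulsive problems in [12], and related conditions, including convexified ones, appear in [10, 11]. Normality can also be deduced from an inward solution of the linearized system [4, 11], which then has to be constructed. To our knowledge, the pointwise conditions in this literature all require a single velocity, possibly convexified, that is inward for *all* the active faces at the same instant.

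At a corner, however, a trajectory may point outward through one face and inward through the others. This suggests a second localization: can the condition be checked face by face, as well as time by time?

We allow each face $i$ its own correction, available only when the minimizer points outward through that face. The inward effect of this correction on face $j$ must exceed a number $a_{ij}$, which may be negative. It is natural to expect that this suffices whenever the corrections attached to any set of faces have a convex combination that is inward for those faces. We prove that this is true for two faces and false for three. The obstruction is a self-similar chain of atoms of the multipliers, which we call a spiral.

For bounded dynamics, measurable in time and Lipschitz in the state, we obtain the following results.

- Absence of spirals for $A=(a_{ij})$ is necessary and sufficient for the condition to guarantee nondegeneracy in this class of problems. The same holds for normality of nondegenerate multipliers when the end point constraint is inactive (Theorem 3.2). The result applies to systems that have no inward velocity at any time (Example 3.4).
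- For at most three faces, for symmetric matrices, and for matrices with nonpositive off-diagonal entries, we give explicit criteria (Theorem 3.5).
- For five or more faces, no finite combination of polynomial inequalities in the $a_{ij}$ is an exact criterion (Theorem 3.7). We do not settle this question for four faces.

Several ideas have precedents. Attaching one oblique direction to each face is the setting of the Skorokhod problem. There the completely-$\mathcal S$ condition, which is strict semimonotonicity, yields an oscillation estimate in every dimension [2], and spiralling paths occur in dimension three [6]. Our Lemma 4.1 is an estimate of that kind, but without the requirement that the reflected path stay in the orthant, and this changes the class of matrices. Systems of oblique projections are studied in [14]. Kozyakin [13] proved that absolute stability of desynchronized linear systems has no semialgebraic criterion; our argument is different. Oscillations at a corner are also known to destroy linear distance estimates [3].

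Section 2 recalls the maximum principle and defines spirals. The results are stated in Section 3 and proved in Section 4.

## 2. Preliminaries

### 2.1. Notations and definitions

We write $|\cdot|$ for the Euclidean norm, $\mathbb B$ for the closed unit ball and $\ell$ for Lebesgue measure. For $m\in\mathbb R^k$ and a $k\times k$ matrix $A$ we set $\|m\|=\sum_i|m_i|$ and $\|A\|=\max|a_{ij}|$. Inequalities between vectors are componentwise, and $\mathbf 1=(1,\dots,1)$.

The limiting normal cone to $K$ and the limiting subdifferential are denoted by $N_K$ and $\partial$. Clarke's generalized gradient or Jacobian is denoted by $\partial^C$. The hybrid subdifferential $\partial^>h(x)$ is the convex hull of the limits of $\nabla h(x_l)$ along sequences $x_l\to x$ with $h(x_l)>0$. See [16] for these notions.

### 2.2. Spirals

**Definition 2.1.** A *spiral* of a real $k\times k$ matrix $A$ is a finite sequence $0\le m^0\le m^1\le\dots\le m^L$ in $\mathbb R^k$ such that $m^0\ne0$, $m^L=\rho m^0$ for some $\rho>1$, and
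$$(Am^l)_i<0\quad\text{whenever}\quad m^l_i>m^{l-1}_i .$$
The set of $k\times k$ matrices without a spiral is denoted by $\mathcal N_k$.

We extend spirals to all $l\in\mathbb Z$ by $m^{l+L}=\rho m^l$. Each coordinate is then either identically zero, or always positive and increased at least once in every period.

A matrix is *semimonotone* [7] if there is no $v\ge0$, $v\neq0$, with $(Av)_i<0$ for all $i$ such that $v_i>0$. This means exactly that it has no spiral with $L=1$.

### 2.3. Maximum principle

Consider the problem
$$
(P)\qquad\begin{cases}\text{Minimize } g(x(1))\ \text{ subject to}\\ \dot x(t)=f(t,x(t),u(t)),\quad u(t)\in U(t)\quad\text{a.e. in }[0,1],\\ x(0)=x_0,\quad x(1)\in K_1,\\ h_i(x(t))\le0\quad\text{for } t\in[0,1],\ i=1,\dots,k,\end{cases}
$$
with $x(t)\in\mathbb R^n$. Let $(\bar x,\bar u)$ be a local minimizer for the uniform norm on trajectories. We assume:

**H1.** $f(\cdot,x,\cdot)$ is Lebesgue $\times$ Borel measurable, and $U$ is measurable with closed nonempty values.

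**H2.** There are $r_0,C_f>0$ such that, for all $t$ and $u\in U(t)$, the map $f(t,\cdot,u)$ is $C_f$-Lipschitz and bounded by $C_f$ on $\bar x(t)+r_0\mathbb B$.

**H3.** $g,h_1,\dots,h_k$ are locally Lipschitz and $K_1$ is closed.

Put $h=\max_i h_i$, $I(t)=\{i:h_i(\bar x(t))=0\}$ and
$$\Delta f(t,x,u)=f(t,x,u)-f(t,x,\bar u(t)).$$

A *multiplier on $[s,1]$* consists of $\lambda\ge0$, an absolutely continuous arc $p$, a finite nonnegative Borel measure $\mu$ on $[s,1]$ and a Borel function $\gamma$, with $(\lambda,p,\mu)\neq0$ and
$$
\begin{aligned}
&-\dot p(t)\in q(t)\,\partial^C_xf(t,\bar x(t),\bar u(t))\ \text{ a.e.},\qquad -q(1)\in\lambda\partial g(\bar x(1))+N_{K_1}(\bar x(1)),\\
&\gamma(t)\in\partial^>h(\bar x(t))\ \ \mu\text{-a.e.},\qquad \operatorname{supp}\mu\subset\{t:I(t)\ne\emptyset\},\\
&q(t)\cdot\Delta f(t,\bar x(t),u)\le0\quad\text{for a.e. }t\text{ and all }u\in U(t).
\end{aligned}\tag{1}
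$$
Here $q(t)=p(t)+\int_{[s,t[}\gamma\,d\mu$ for $t<1$, and $q(1)=p(1)+\int_{[s,1]}\gamma\,d\mu$. When no interval is mentioned, $s=0$.

**Theorem 2.2** ([16, Theorem 9.3.1]). *Assume H1–H3. If $(\bar x,\bar u)$ is a local minimizer of the problem posed on $[s,1]$ with initial condition $x(s)\in K_0$, where $K_0$ is closed, then there is a multiplier on $[s,1]$ with $p(s)\in N_{K_0}(\bar x(s))$.*

Set $q^+(t)=p(t)+\int_{[s,t]}\gamma\,d\mu$. Then $q^+=q$ a.e. and at $t=1$. Gronwall's lemma gives a constant $C_0$, depending only on the data, such that
$$|q^+(t)|\le C_0\big(|q^+(b)|+\mu(]t,b])\big)\qquad(s\le t\le b\le1).\tag{2}$$

### 2.4. Abnormality and degeneracy

A multiplier is *normal* if $\lambda>0$. As in [9], it is *nondegenerate* if $\lambda+\|q\|_{L^\infty}+\mu(]0,1])>0$. By (2), and since $q$ is continuous on $]0,1]$ when $\mu(]0,1])=0$, this is equivalent to
$$\lambda+|q(1)|+\mu(]0,1])>0 .$$

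## 3. Nondegeneracy and normality

The set of times at which $\bar x$ points outward through face $i$ is
$$D_i=\Big\{t:\max_{\xi\in\partial^Ch_i(\bar x(t))}\xi\cdot\dot{\bar x}(t)\ge0\Big\}.$$
Let $W=[\tau-\varepsilon,\tau]$ if $\tau>0$, and $W=[0,\varepsilon]$ if $\tau=0$.

**Definition 3.1.** $A$ is a *gain matrix at $\tau\in[0,1]$* if there are $\varepsilon,\delta>0$ with the following property. For each $i\in I(\tau)$ and a.e. $t\in D_i\cap W$, some $u\in U(t)$ satisfies
$$\gamma\cdot\Delta f(t,\bar x(\tau),u)\le-a_{ij}-\delta\qquad\text{for all } j\in I(\tau),\ \gamma\in\partial^Ch_j(\bar x(\tau)).$$

Our constraint qualifications are the following.

**CQd(A):** $A$ is a gain matrix at $\tau=0$.

**CQn(A):** $A$ is a gain matrix at every $\tau\in\,]0,1]$.

**Theorem 3.2.** *For a real $k\times k$ matrix $A$ the following are equivalent.*

*(a) $A$ has no spiral.*

*(b) Every local minimizer of a problem (P) satisfying H1–H3 and CQd(A) has a nondegenerate multiplier.*

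*(c) For every local minimizer of a problem (P) satisfying H1–H3 and CQn(A), all nondegenerate multipliers satisfy $\lambda+|q(1)|>0$. In particular, they are normal if $\bar x(1)\in\operatorname{int}K_1$.*

*If $A$ has a spiral, then (b) and (c) fail for problems with affine dynamics, linear cost, compact convex control sets, a free end point and $h_i=-x_i$. In one such problem all multipliers are degenerate. In another, $h(x_0)<0$ and all multipliers are abnormal.*

**Remark 3.3.** If $k=1$ and $h_1$ is the oriented distance to a closed set, then CQn(0) is the condition CQn of [9]. In that case CQd(0) asks for more than CQd of [9], which involves only subsets of positive measure of the outward times.

The proof shows that in (c) the spiral-free gain matrix may depend on $\tau$. Only its principal submatrix indexed by $I(\tau)$ matters.

**Example 3.4.** Let $h_i=-x_i$ on $\mathbb R^2$. Let $\bar x$ be the polygonal path with $\bar x(1)=0$ that at time $1-2^{-l}$ equals $(2^{-l},0)$ for even $l\ge0$ and $(0,2^{-l})$ for odd $l$. Its velocity alternates between $(-2,1)$ and $(1,-2)$. Take
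$$f(t,x,u)=u\,\dot{\bar x}(t),\qquad U=[0,1],\qquad g(x)=x_1+x_2,\qquad K_1=\mathbb R^2 .$$
Then $\bar u\equiv1$ is optimal. At no time is any velocity, or any increment $\Delta f$, strictly inward for both faces. Thus the conditions requiring one inward direction fail at $\tau=1$, although the velocity sets are convex.

However, $u=0$ gives $\Delta f=(2,-1)$ on $D_1$ and $\Delta f=(-1,2)$ on $D_2$. Hence CQd(A) and CQn(A) hold with
$$A=\tfrac32\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad \delta=\tfrac12 .$$
This matrix has no spiral by the next theorem. So nondegenerate multipliers exist, and all of them are normal.

Call a $3\times3$ matrix *cyclic* if, after relabelling the faces,
$$a_{21},\,a_{32},\,a_{13}<0<a_{12},\,a_{23},\,a_{31}.\tag{3}$$

**Theorem 3.5.** *(i) Suppose that $k\le2$, or $A$ is symmetric, or its off-diagonal entries are nonpositive, or $k=3$ and $A$ is not cyclic. Then $A\in\mathcal N_k$ if and only if $A$ is semimonotone.*

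*(ii) If $k=3$ and (3) holds, then $A\in\mathcal N_3$ if and only if its diagonal is nonnegative and $P_A\ge0$ on $[0,1]$, where*
$$
\begin{aligned}
P_A(\theta)={}&a_{11}a_{22}a_{33}+\theta^2a_{12}a_{23}a_{31}\\
&+\theta\,(a_{13}a_{21}a_{32}-a_{11}a_{23}a_{32}-a_{22}a_{13}a_{31}-a_{33}a_{12}a_{21}).
\end{aligned}
$$

**Example 3.6.** For $c>0$ let
$$A_c=\begin{pmatrix}1&c&-c\\-c&1&c\\c&-c&1\end{pmatrix}.$$
The symmetric part of $A_c$ is the identity, so $A_c$ is strictly semimonotone for every $c$. Its rows add up to $\mathbf 1$, so the average of the three corrections is strictly inward. Here $P_{A_c}(\theta)=1-c^2(c-3)\theta+c^3\theta^2$, with discriminant $c^3(c-1)^2(c-4)$. It follows that $A_c$ satisfies (b) and (c) exactly when $c\le4$. For $c=5$, a spiral is
$$(1,2,4),\quad(8,2,4),\quad(8,16,4),\quad(8,16,32).$$

**Theorem 3.7.** *For $k\ge5$ the set $\mathcal N_k\subset\mathbb R^{k\times k}$ is not subanalytic. In particular, it is not semialgebraic.*

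## 4. Proofs of the main results

### 4.1. An estimate for increasing sequences

**Lemma 4.1.** *Let $A\in\mathcal N_k$ and $\delta>0$. There is a constant $C$ with the following property. If $0\le m^0\le\dots\le m^L$, $\beta\ge\|m^0\|$, and*
$$(Am^l)_i+\delta\|m^l\|\le\beta\quad\text{whenever } m^l_i>m^{l-1}_i,$$
*then $\|m^L\|\le C\beta$.*

*Proof.* We may assume $\beta>0$ and $\delta\le1$. Call an index $l$ *large* if $\|m^l\|\ge R:=2\beta/\delta$. The index $0$ is not large. If coordinate $i$ increases at a large index $l$, then
$$(Am^l)_i\le-\tfrac\delta2\|m^l\|.\tag{4}$$
Fix $\eta\in\,]0,1[$ with $4\eta\|A\|<\delta$.

First, $\|m^{l-1}\|>\eta\|m^l\|$ for every large $l$. Otherwise, by (4), the vector $v=m^l-m^{l-1}$ would contradict semimonotonicity.

Second, let $a<b$ be large indices with $\rho:=\|m^b\|/\|m^a\|\ge2$. We claim that
$$\Big\|\frac{m^b}{\|m^b\|}-\frac{m^a}{\|m^a\|}\Big\|>\eta .$$
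If not, the vector $e=(m^b-\rho m^a)/(\rho-1)$ satisfies $\|e\|\le2\eta\|m^a\|$. Moreover,
$$m^a+e=\frac{m^b-m^a}{\rho-1}\ge0,\qquad m^a+e\neq0,\qquad m^b+e=\rho(m^a+e).$$
By (4), the sequence $(m^l+e)_{a\le l\le b}$ is then a spiral, which is impossible.

If no index is large, there is nothing to prove. Otherwise let $l_1$ be the first large index, and let $l_{j+1}$ be the first index with $\|m^{l_{j+1}}\|\ge2\|m^{l_j}\|$, as long as one exists. The normalized vectors $m^{l_j}/\|m^{l_j}\|$ are $\eta$-separated, so their number is at most some $Q=Q(k,\eta)$. By the first observation, $\|m^{l_1}\|\le R/\eta$ and $\|m^{l_{j+1}}\|\le(2/\eta)\|m^{l_j}\|$. Hence $\|m^L\|\le(2/\eta)^QR$. ∎

### 4.2. Proof that (a) implies (c)

Let $A$ be a gain matrix at $\tau$. We use H2, the upper semicontinuity of $\partial^Ch_j$ and the measurable selection theorem. After decreasing $\varepsilon$ and $\delta$, they give an open ball $O\supset\bar x(W)$ and measurable selections $u_i(t)\in U(t)$ with the following properties. We have $h_j<0$ on $O$ for $j\notin I(\tau)$. For $i,j\in I(\tau)$ and a.e. $t\in D_i\cap W$,
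$$\gamma\cdot\Delta f(t,x,u_i(t))\le-a_{ij}-2\delta\qquad\text{for all } x,y\in O,\ \gamma\in\partial^Ch_j(y).\tag{5}$$
We also arrange that $2\varepsilon C_f^2C_0\le\delta$.

**Lemma 4.2.** *Suppose in addition that $A\in\mathcal N_k$, and write $W=[a,b]$. There is $C$ such that every multiplier on an interval $[s,1]$ with $s<b$ satisfies*
$$\mu(]\max\{a,s\},b])\le C|q^+(b)|.$$

*Proof.* Put $a'=\max\{a,s\}$. When $I(t)\neq\emptyset$ we have
$$\partial^>h(\bar x(t))\subset\operatorname{conv}\bigcup_{j\in I(t)}\partial^Ch_j(\bar x(t)).$$
By measurable selection we can therefore write $\mu=\sum_j\mu_j$ and $\gamma\,d\mu=\sum_j\gamma_j\,d\mu_j$. Here $\mu_j\ge0$ is concentrated on $\{t:j\in I(t)\}$ and $\gamma_j(t)\in\partial^Ch_j(\bar x(t))$.

The function $m(t)=(\mu_j([t,b]))_j$ is left continuous, and for $t\in\,]a',b[$
$$q(t)=q^+(b)-(p(b)-p(t))-\sum_j\int_{[t,b]}\gamma_j\,d\mu_j .$$
By (2), $|p(b)-p(t)|\le\varepsilon C_fC_0(|q^+(b)|+\|m(t)\|)$. Let $i\in I(\tau)$ and insert $u=u_i(t)$ in the maximum condition. Using (5) and $|\Delta f|\le2C_f$, we obtain
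$$(Am(t))_i+\delta\|m(t)\|\le\beta:=(2C_f+\delta)|q^+(b)|\tag{6}$$
for a.e. $t\in D_i\,\cap\,]a',b[$.

Now let $r\in\,]a',b]$ and $i\in I(r)$. By the chain rule, $(h_i\circ\bar x)'<0$ a.e. outside $D_i$. Since $h_i\circ\bar x\le0$ and $h_i(\bar x(r))=0$, the set $D_i$ has positive measure in every left neighbourhood of $r$. By left continuity, (6) holds at $t=r$.

Given $t\in\,]a',b[$ and $\eta>0$, choose $b=t_0>\dots>t_L=t$ with $\mu(]t_{l+1},t_l[)\le\eta$. Consider the increasing sequence
$$0,\ m(t_0),\ m(t_1+),\ m(t_1),\ \dots,\ m(t_L+),\ m(t_L).$$
If coordinate $i$ increases at some term, that term lies within $\eta$ of a value $m(r)$ with $i\in I(r)$. So Lemma 4.1 applies with $\beta+(\|A\|+\delta)\eta$ in place of $\beta$. Let $\eta\to0$, and then $t\downarrow a'$. ∎

Assume (a) and CQn(A), and consider a nondegenerate multiplier with $\lambda=0$ and $q(1)=0$. Then $\mu(]0,1])>0$, so $\tau=\max\operatorname{supp}\mu$ is positive. By (2), $q^+(\tau)=0$. Lemma 4.2 gives $\mu(]\tau-\varepsilon,\tau])=0$, contradicting $\tau\in\operatorname{supp}\mu$. Hence $\lambda+|q(1)|>0$. Finally, if $\bar x(1)\in\operatorname{int}K_1$, then $\lambda=0$ forces $q(1)=0$. ∎

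### 4.3. Proof that (a) implies (b)

We use (5) and Lemma 4.2 with $\tau=0$.

*Step 1. For each $\alpha\in\,]0,\varepsilon[$ there are $s\in\,]0,\alpha[$ and a multiplier on $[s,1]$ with*
$$\lambda+|q(1)|+\mu(]s,1])=1.\tag{7}$$

Choose $J\subset I(0)$ such that $G=\{t\in\,]0,\alpha[\,:I(t)=J\}$ has positive measure. Let $s\in G$ be a density point of $G$. If $J=\emptyset$, apply Theorem 2.2 with $K_0=\{\bar x(s)\}$. Then $\mu(\{s\})=0$, and (7) follows from (2) by normalization.

Let $J\ne\emptyset$. As in [8], we restrict the controls on an initial interval so that the state constraint holds there automatically. Since no single correction need be inward, we alternate between them.

For $i\in J$, the function $h_i\circ\bar x$ has derivative zero a.e. on $G$. So almost every point of $G$ belongs to $\bigcap_{i\in J}D_i$. By semimonotonicity and the minimax theorem, there is a probability vector $w$ on $J$ with
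$$\sum_{i\in J}w_ia_{ij}\ge0\qquad(j\in J).\tag{8}$$

Fix a small $\kappa>0$. Put $G'=G\cap[s-\kappa,s]$ and $\psi(t)=\ell(G'\cap[0,t])$, so that $\psi(s)>0$. Cut $]0,\psi(s)]$ into blocks at the points $(1+\kappa)^{-l}\psi(s)$, $l\geq0$. Cut each block into intervals labelled by $i\in J$, of relative lengths $w_i$.

For $\sigma\in[0,1]$, set $u^\sigma(t)=u_i(t)$ if $t\in G'$ and $\psi(t)$ lies in the initial fraction $\sigma$ of an interval labelled $i$. Set $u^\sigma(t)=\bar u(t)$ otherwise. Let $x^\sigma$ be the corresponding trajectory on $[0,s]$, starting from $x_0$. It equals $\bar x$ on $[0,s-\kappa]$ and is within $2C_f\kappa$ of $\bar x$ afterwards. For small $\kappa$, on $[s-\kappa,s]$ it stays in $O$ and satisfies the constraints with $j\notin J$.

Let $\sigma<\sigma'$, $z=x^{\sigma'}-x^\sigma$ and $\omega(t)=(\sigma'-\sigma)\psi(t)$. Denote by $F_i(t)\subset[0,t]$ the set on which $\bar u$ is replaced by $u_i$ in passing from $\sigma$ to $\sigma'$. The map $\psi$ carries Lebesgue measure on $G'$ to Lebesgue measure, and the block containing $\psi(t)$ has length at most $\kappa\psi(t)$. Therefore
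$$\sum_{i\in J}|\ell(F_i(t))-w_i\omega(t)|\le\kappa\,\omega(t).$$
Gronwall's lemma gives $C_1$, independent of $\kappa\le1$, such that
$$|z(t)|\le C_1\omega(t),\qquad\Big|z(t)-\sum_{i\in J}\int_{F_i(t)}\Delta f(r,x^\sigma(r),u_i(r))\,dr\Big|\le C_fC_1\kappa\,\omega(t).$$
Combining these estimates with (5) and (8), we obtain for small $\kappa$
$$\gamma\cdot z(t)\le-\delta\,\omega(t)\qquad\text{for all } j\in J,\ y\in O,\ \gamma\in\partial^Ch_j(y).\tag{9}$$

By (9) with $\sigma=0$ and the mean value theorem, every $x^{\sigma'}$ satisfies the state constraints on $[0,s]$. Hence, for small $\kappa$, $(\bar x,\bar u)$ is a local minimizer on $[s,1]$ with the compact initial set $K_0=\{x^\sigma(s):0\le\sigma\le1\}$.

The quotients $z(s)/\omega(s)$ belong to the compact set
$$V=\{v\in C_1\mathbb B:\ \gamma\cdot v\le-\delta\ \text{ for all } j\in J,\ \gamma\in\partial^Ch_j(\bar x(s))\}.$$
So the contingent cone to $K_0$ meets $V$ at every point other than possibly $x^1(s)$, and $x^1(s)\ne\bar x(s)$. Passing to the limit, for each $\nu\in N_{K_0}(\bar x(s))$ there is $v\in V$ with $\nu\cdot v\le0$.

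Apply Theorem 2.2, and take such a $v$ for $\nu=p(s)$. Suppose that the left side of (7) vanishes. Then $q^+(s)=0$ by (2), that is, $p(s)=-\mu(\{s\})\gamma(s)$. Thus
$$0\ge p(s)\cdot v\ge\delta\mu(\{s\}).$$
It follows that $(\lambda,p,\mu)=0$, a contradiction. Normalizing gives (7).

*Step 2. Passage to the limit.* Take multipliers from Step 1 with $s_l\to0$. By Lemma 4.2 and (2),
$$\mu_l(]s_l,\varepsilon])\le CC_0\big(|q_l(1)|+\mu_l(]\varepsilon,1])\big).$$
Together with (7), this gives $c>0$, independent of $l$, such that
$$\lambda_l+|q_l(1)|+\mu_l([\varepsilon,1])\ge c.\tag{10}$$

Remove the atom of $\mu_l$ at $s_l$ and add its contribution to $p_l$. This leaves $q_l$ unchanged on $]s_l,1]$. Extend $p_l$ as a constant to $[0,s_l]$. By (2) and (7), the arcs $p_l$ are uniformly bounded and uniformly Lipschitz.

Along a subsequence, $\lambda_l\to\lambda$, $p_l\to p$ uniformly, and $\mu_l\to\mu$, $\gamma_l\mu_l\to\gamma\mu$ weakly$^*$. Here $\gamma(t)\in\partial^>h(\bar x(t))$ $\mu$-a.e., because this map is bounded, with closed graph and convex values [16, Proposition 9.2.1]. Then $q_l\to q$ a.e. and at $t=1$, and the conditions (1) pass to the limit. For the adjoint inclusion this uses the convexity and compactness of $\partial^C_xf$. Since $[\varepsilon,1]$ is closed, (10) also holds in the limit. The limit is therefore a nondegenerate multiplier. ∎

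### 4.4. A spiral contradicts (b) and (c)

Let $(m^l)_{l\in\mathbb Z}$ be a spiral of period $L$, and put $S_l=\{i:m^l_i>m^{l-1}_i\}$. By periodicity there is $\delta>0$ such that
$$(Am^l)_i+\delta\|m^l\|\le0\qquad(i\in S_l).\tag{11}$$
Choose strictly decreasing times $t_l\in\,]0,1[$ with $t_l\to1$ as $l\to-\infty$ and $t_l\|m^l\|\to0$ as $l\to+\infty$. Set
$$T_l=\,]t_{l+1},t_l],\qquad m(t)=m^l\ \text{ on }T_l,\qquad M(t)=\int_t^1\|m(r)\|\,dr .$$

We define a path $\zeta:[0,1]\to\mathbb R^k_+$. If $i$ belongs to no $S_l$, let $\zeta_i\equiv1$. Otherwise let $\zeta_i$ vanish at $0$ and $1$ and be affine on each $[t_{l+1},t_l]$, with
$$\zeta_i(t_l)=\begin{cases}0,& i\in S_l,\\ \zeta_i(t_{l+1})+\min_{|j-l|\le L}\ell(T_j),& i\notin S_l.\end{cases}$$
The first case occurs in every period. Hence $\zeta_i$ is well defined and $L$-Lipschitz. It is strictly increasing on $T_l$ when $i\notin S_l$.

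Consider the states $(x,y,z)\in\mathbb R^k\times\mathbb R\times\mathbb R$, starting from $(\zeta(0),0,0)$, and the problem
$$\text{minimize } -z(1),\qquad \dot x=\dot\zeta(t)+u+y\mathbf 1,\quad\dot y=v,\quad\dot z=w,\qquad x(t)\ge0 .$$
The control sets are $U(0)=U(1)=\{0\}$ and
$$U(t)=\{(u,v,w)\in R\mathbb B:\ m(t)\cdot u+M(t)v+w^2\le0\},$$
with $R$ large. The reference control is $0$, with trajectory $(\zeta,0,0)$.

*The constraint qualifications hold.* Let $i$ be an index that is active at some time. Almost every $t\in D_i$ lies in some $T_l$ with $i\in S_l$. By (11), the control $u=(a_{ij}+\delta)_j$, $v=w=0$ then belongs to $U(t)$. It satisfies $\nabla h_j\cdot\Delta f=-a_{ij}-\delta$. Thus CQd(A) and CQn(A) hold.

*The reference control is optimal.* Take any feasible process and put $e=x-\zeta$. We have $e_i(t_j)\ge0$ for $i\in S_j$. Therefore
$$
\begin{aligned}
0&\le\sum_{j\le l}(m^j-m^{j-1})\cdot e(t_j)=m^l\cdot e(t_l)+\int_{t_l}^1m\cdot\dot e\,dt\\
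&=m^l\cdot e(t_l)+M(t_l)y(t_l)+\int_{t_l}^1(m\cdot u+Mv)\,dt .
\end{aligned}\tag{12}
$$
The two boundary terms are $O(t_l\|m^l\|)$, and the last integrand is at most $-w^2$. Letting $l\to+\infty$ gives $w=0$ a.e. So every feasible process has cost zero.

*All multipliers are degenerate.* Write $q=(q_x,q_y,q_z)$. The conditions (1) give $q(1)=(0,0,\lambda)$ and $q_z\equiv\lambda$. They also show that $p_x$ is constant and that $q_y$ is absolutely continuous, with $-\dot q_y=\mathbf 1\cdot q_x$. The maximum condition says that $q(t)$ is normal to $U(t)$ at $0$, that is,
$$q(t)=c(t)\,(m(t),M(t),0),\qquad c(t)\ge0,\quad\text{a.e.}$$
Hence $\lambda=0$. Next, $\dot q_y=-c\|m\|=q_y\dot M/M$, so $c=q_y/M$ is constant on $]0,1[$. Since $q$ is bounded and $m$ is not, $c=0$. Finally, $\mu([t,1])=\mathbf 1\cdot q_x(t)=0$ for a.e. $t$. Thus (b) fails.

*An interior initial state.* Keep the data on $[t_0,1]$. On $[0,t_0]$ put $m(t)=m^0$, and let $\zeta_i$ be affine, with $\zeta_i(0)=1$ if $i\in S_0$ and $\zeta_i(0)=\zeta_i(t_0)/2$ otherwise. Define $M$ and $U$ as before. Then $\zeta(0)>0$, and CQn(A) still holds.

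The computation (12), with $l=0$ and lower limit of integration $0$, has no boundary terms and again proves optimality. As above, every multiplier has $\lambda=0$, and hence $q(1)=0$. Multipliers exist by Theorem 2.2, and they are nondegenerate because $\mu(\{0\})=0$. Thus (c) fails, and Theorem 3.2 is proved. ∎

### 4.5. Proof of Theorem 3.5

*(i)* Matrices in $\mathcal N_k$ are semimonotone. Conversely, let $A$ be semimonotone and suppose that it has a spiral. Passing to a principal submatrix, we may assume that all coordinates are positive.

We first refine the spiral. Consider a step from $m$ to $m'$. Choose $\eta>0$ such that $(Am')_i<-\eta\|A\|$ for all the coordinates that increase. If $m\le y\le m'$ and $y\ne m'$, semimonotonicity applied to $m'-y$ gives an index $i$ with $y_i<m'_i$ and $(Ay)_i\le(Am')_i$. Raise $y_i$ by $\min\{\eta,m_i'-y_i\}$. Starting from $y=m$, finitely many such moves reach $m'$.

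We may thus assume that step $l$ raises a single coordinate $i$, and that $z^l:=Am^l$ satisfies $z_i^{l-1}<0$ and $z_i^l<0$. By semimonotonicity, $z^l<0$ never holds.

If $k=1$, this is already a contradiction. If $k=2$, two consecutive steps raising different coordinates give $z^l<0$.

If the off-diagonal entries of row $i$ are nonpositive, then steps in other coordinates do not increase $z_i$. Hence $z_i^l<0$ for all $l$. This settles the case where all off-diagonal entries are nonpositive.

If $A$ is symmetric, then
$$m^l\cdot Am^l-m^{l-1}\cdot Am^{l-1}=(m^l-m^{l-1})\cdot(z^l+z^{l-1})<0 .$$
Summing over a period gives $m^0\cdot Am^0<0$. A minimizer $v$ of the quadratic form on the unit simplex then satisfies $(Av)_i=v\cdot Av<0$ on its support, a contradiction.

Let $k=3$. We show that $A$ is cyclic.

- Each row has a negative off-diagonal entry, because $a_{ii}\ge0$ and $z_i$ is sometimes negative.
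- Each column has a negative off-diagonal entry. Otherwise deleting that coordinate would give a spiral of a $2\times2$ principal submatrix.
- Each row has a positive off-diagonal entry. Otherwise, say, $z_3$ is always negative, so $z_1$ and $z_2$ are never negative together. Consider a step in coordinate 1 and a later step in coordinate 2, separated only by steps in coordinate 3. Between them $z_1$ passes from negative to nonnegative, so $a_{13}>0$. A passage from coordinate 2 to coordinate 1 gives $a_{13}<0$ in the same way, a contradiction.

The negative off-diagonal entries therefore form a 3-cycle, and the other three are positive. This proves (i).

*(ii)* A negative diagonal entry gives a spiral, so assume $a_{ii}\ge0$. For $\theta>0$, let $A(\theta)$ be obtained from $A$ by multiplying the entries above the diagonal by $\theta$. Then $P_A(\theta)=\det A(\theta)$.

We claim that, for any $B$ with sign pattern (3) and nonnegative diagonal,
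$$Bv<0\ \text{ for some }v>0\iff\det B<0.\tag{13}$$
If $Bv<0$ with $v>0$, then $B+D$ is singular for some positive diagonal matrix $D$. The proper principal minors of $B$ are nonnegative, so $0=\det(B+D)>\det B$.

Conversely, if $\det B<0$, then $Bv=-sv$ for some $s>0$ and $v\ne0$. Suppose that the entries of $v$ are not all of one strict sign. Up to sign and a cyclic relabelling, $v_1,v_2\ge0\ge v_3$. The first row of $(B+sI)v=0$ then forces $v=0$. So we may take $v>0$, which proves (13).

If $P_A$ is negative somewhere on $[0,1]$, it is negative at some $\theta\in\,]0,1[$. Take $v>0$ with $A(\theta)v<0$. Then
$$\theta v,\quad(v_1,\theta v_2,\theta v_3),\quad(v_1,v_2,\theta v_3),\quad v$$
is a spiral.

Conversely, let $(m^l)$ be a spiral, and read coordinate indices modulo 3. Coordinate $i$ can increase only if coordinate $i-1$ is positive, so all coordinates are positive. Put $R_i=\max_l m^l_i/m^l_{i-1}$, which exists by periodicity. This ratio can grow only when coordinate $i$ increases, so the maximum is attained at such a step. Dividing $(Am^l)_i<0$ by $m^l_{i-1}$ at that step gives
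$$a_{ii}R_i+a_{i,i-1}+a_{i,i-2}/R_{i-1}<0\qquad(i=1,2,3).$$
Since $R_1R_2R_3\ge1$, the number $\theta=1/(R_1R_2R_3)$ lies in $]0,1]$. The three inequalities say that $A(\theta)v<0$ for $v=(1,R_2,R_2R_3)$. By (13), $P_A(\theta)<0$. ∎

### 4.6. Proof of Theorem 3.7

Adding zero rows and columns does not affect the existence of spirals, so it suffices to treat $k=5$. For $0<\varphi<\pi/4$, define a $3\times3$ matrix $B$ by
$$(By)_i=y_i-4\cos\varphi\;y_{i-1}+4y_{i-2}\qquad(\text{indices modulo }3).$$
For $\eta>0$, define $A=A_{\varphi,\eta}$, acting on $m=(y,m_4,m_5)$, by
$$(Am)_i=(By)_i-m_5\ \ (i\le3),\qquad(Am)_4=m_5-\eta\,\mathbf 1\cdot y,\qquad(Am)_5=m_5-m_4 .$$

*There is no spiral for small $\eta$.* The polynomial $P_B(\theta)=1-16\theta\cos3\varphi+64\theta^2$ is positive. By Theorem 3.5(ii), $B-\delta\mathbf 1\mathbf 1^T\in\mathcal N_3$ for some $\delta>0$. Let $C=C(\varphi)$ be the constant of Lemma 4.1 for this matrix and this $\delta$.

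Suppose that $A$ has a spiral. Apply the lemma to $y^j,\dots,y^l$ with $\beta=\max\{m^l_5,\|y^j\|\}$, and let $j\to-\infty$. This gives $\|y^l\|\le Cm_5^l$ for all $l$. If $C\eta\le1$, then $(Am^l)_4\ge0$ for all $l$, so $m_4\equiv0$. Then $(Am^l)_5\ge0$, so $m_5\equiv0$, and finally $y\equiv0$. This is impossible.

*There is a spiral unless $\eta$ is exponentially small.* Let $L=\lfloor\pi/(2\varphi)\rfloor$. Put $\xi_l=0$ for $l\le0$, and
$$\xi_l=2^{l-1}\frac{\sin l\varphi}{\sin\varphi}\qquad(1\le l\le L).$$
This sequence is nondecreasing, and $\xi_L\ge2^{L-1}$. The expression $\xi_l-4\cos\varphi\,\xi_{l-1}+4\xi_{l-2}$ equals $1$ for $l=1$ and $0$ for $2\le l\le L$.

Let $y^l\in\mathbb R^3$ have entries $\xi_l,\xi_{l-1},\xi_{l-2}$ in positions $l,l-1,l-2$ modulo 3. Then $y^0=0$, step $l$ raises only the coordinate $i\equiv l$, and $(By^l)_i\le1$ for that coordinate. Set $v=y^L/\|y^L\|$ and $\rho=1+\|y^L\|>2^{L-1}$, so that $v+y^L=\rho v$. Since $(Bv)_i\le4$ for all $i$, the sequence
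$$(v+y^0,7,6),\ \dots,\ (v+y^L,7,6),\quad(\rho v,7\rho,6),\quad(\rho v,7\rho,6\rho)$$
is a spiral whenever $\eta\rho>6$.

Consequently, $\eta^*(\varphi)=\sup\{\eta\in\,]0,1]:A_{\varphi,\eta}\in\mathcal N_5\}$ satisfies
$$0<\eta^*(\varphi)\le24\cdot2^{-\pi/(2\varphi)}.\tag{14}$$
The matrix $A_{\varphi,\eta}$ is an affine function of $(\cos\varphi,\eta)$. If $\mathcal N_5$ were subanalytic, $\eta^*$ would be a bounded positive subanalytic function of $1-\cos\varphi$. Such a function has a Puiseux expansion at $0$ (see [5]), so it is bounded below near $0$ by a power of its argument. This contradicts (14). ∎

## 5. Conclusions

For problems satisfying H1–H3, the inward pointing condition can be checked separately for each face, at the outward times of that face, exactly when the matrix of gains has no spiral. The same obstruction governs nondegeneracy and, when the end point constraint is inactive, normality. For two faces it is a static condition on the matrix. From three faces on, the order in which the trajectory meets the faces matters, and positive definiteness of the gains is not enough.

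The criterion is semialgebraic for at most three faces and is not semialgebraic for five or more. Whether $\mathcal N_4$ is semialgebraic remains open.

## References

1. A. V. Arutyunov, S. M. Aseev, Investigation of the degeneracy phenomenon of the maximum principle for optimal control problems with state constraints, *SIAM J. Control Optim.* 35 (1997).
2. A. Bernard, A. El Kharroubi, Régulations déterministes et stochastiques dans le premier orthant de $\mathbb R^n$, *Stochastics Stochastics Rep.* 34 (1991).
3. P. Bettiol, A. Bressan, R. B. Vinter, On trajectories satisfying a state constraint: $W^{1,1}$ estimates and counterexamples, *SIAM J. Control Optim.* 48 (2010).
4. P. Bettiol, H. Frankowska, Normality of the maximum principle for nonconvex constrained Bolza problems, *J. Differential Equations* 243 (2007).
5. E. Bierstone, P. D. Milman, Semianalytic and subanalytic sets, *Publ. Math. IHÉS* 67 (1988).
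6. M. Bramson, J. G. Dai, J. M. Harrison, Positive recurrence of reflecting Brownian motion in three dimensions, *Ann. Appl. Probab.* 20 (2010).
7. R. W. Cottle, J.-S. Pang, R. E. Stone, *The Linear Complementarity Problem*, Academic Press, 1992.
8. M. M. A. Ferreira, F. A. C. C. Fontes, R. B. Vinter, Nondegenerate necessary conditions for nonconvex optimal control problems with state constraints, *J. Math. Anal. Appl.* 233 (1999).
9. F. A. C. C. Fontes, H. Frankowska, Normality and nondegeneracy for optimal control problems with state constraints, *J. Optim. Theory Appl.* 166 (2015).
10. H. Frankowska, M. Mazzola, On relations of the adjoint state to the value function for optimal control problems with state constraints, *NoDEA* 20 (2013).
11. H. Frankowska, D. Tonon, Inward pointing trajectories, normality of the maximum principle and the non occurrence of the Lavrentieff phenomenon in optimal control under state constraints, *J. Convex Anal.* 20 (2013).
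12. G. Fusco, M. Motta, No infimum gap and normality in optimal impulsive control under state constraints, *Set-Valued Var. Anal.* 29 (2021).
13. V. S. Kozyakin, Algebraic unsolvability of problem of absolute stability of desynchronized systems, *Autom. Remote Control* 51 (1990).
14. P. Krejčí, A. Vladimirov, Lipschitz continuity of polyhedral Skorokhod maps, *Z. Anal. Anwend.* 20 (2001).
15. F. Rampazzo, R. B. Vinter, Degenerate optimal control problems with state constraints, *SIAM J. Control Optim.* 39 (2000).
16. R. B. Vinter, *Optimal Control*, Birkhäuser, 2000.
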